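# Sharp information bounds and independence certificates for stable count laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the dependence between two groups of categories in a count law with a real-stable generating polynomial and total count $k$. If the two group totals have covariance $-c$, the mutual information between the two full count subvectors is at most $k\phi(c/k)$, where $\phi(v)$ is the entropy of a Bernoulli variable of variance $v$. The bound is attained for every $k$ and every feasible $c$. It involves neither the number of categories nor their probabilities. A sitewise version holds for all strongly Rayleigh measures and turns sufficiently fast covariance decay into an area law. A second inequality bounds the total correlation of any number of groups by one-dimensional count laws, with equality for independent balls carrying private labels. Both rest on an analogue of Holevo's bound, which we prove for stable laws without assuming a determinantal representation. As an application, for $\varepsilon\le k/2$, independence can be distinguished from mutual information above $\varepsilon$, with error probability $\delta\le1/8$, from $O(k^2\varepsilon^{-2}\log^2(k/\varepsilon)\log(1/\delta))$ observations. Among tests valid for all alphabet sizes, this order is optimal when $1/k\le\varepsilon\le c_0k$, for an absolute constant $c_0$.

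**Keywords.** count distributions; independence testing; mutual information; real-stable polynomials; strongly Rayleigh measures.

## 1 Introduction and relation to previous work

Let $A=(A_1,\dots,A_m)$ record the categories of $k$ balls, and suppose its generating polynomial is real stable. For a set $S$ of categories, write $A[S]$ for the subvector and $A_S$ for its sum. The total $A_S$ is distributed as a sum of independent Bernoulli variables with parameters $p_j(S)$. Schubr [1] uses this factorization to pass from covariance to the parity of $A_S$, and stresses that factorizations for different sets need not come from any joint system of independent balls.

We ask whether these one-dimensional factorizations nevertheless control the joint law. In the sense of information they do, with exactly the constants of independent balls. For disjoint $S,T$ we prove

$$I(A[S];A[T])\le k\,\phi\!\left(\frac{|\operatorname{Cov}(A_S,A_T)|}{k}\right), \tag{1}$$

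where $\phi(v)\sim v\log(1/v)$ as $v\downarrow0$, and

$$I(A[S];A[T])\le\int_0^1\log\frac{\mathbb E t^{A_S}\,\mathbb E t^{A_T}}{\mathbb E t^{A_S+A_T}}\,\frac{dt}{(1-t)^2}. \tag{2}$$

Thus one covariance certifies approximate independence of two vectors of arbitrary dimension. Estimating the spectral statistic of [1] takes a number of observations at least linear in $m$. Estimating the right side of (1) takes a number independent of $m$.

For negatively associated variables, it is classical that vanishing covariances imply independence [2]. Poinas, Delyon and Lavancier [3] use covariances to bound the $\alpha$-mixing coefficient, which tests only product events. Mutual information controls total variation distance from the product law, and hence all joint events. Poinas [4] bounds this distance for determinantal processes. His bound is linear in the squared kernel, with a prefactor exponential in the volumes of the regions. Strong mixing properties of stationary determinantal sequences go back to Shirai and Takahashi [5].

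The closest results for general stable laws are two entropy lower bounds. Anari, Oveis Gharan and Vinzant [6] give one in terms of marginals, valid for a larger log-concave class. Alishahi and Barzegar [7, Theorem 4.10] give one in terms of the Bernoulli parameters of the total. Within the stable class, Corollary 4.2 contains both. Our induction through interlacing conditional laws follows the pattern of [7].

The guiding analogy is quantum. A Hermitian determinantal law arises by measuring a free-fermion state. The sum of the entropies of the $p_j(S)$ is then an entanglement entropy, whose relation to counting statistics and number variance is well known [8, 9]. For these laws our intermediate inequality (10) is Holevo's bound [10], which already gives (1) when $T=S^c$. General stable polynomials have no determinantal representation [11], so that argument is unavailable. We instead extend each conditioning step to a line of signed stable measures, bound their negative mass, and apply the rank-one case of Frenkel's entropy formula [12]. To our knowledge, (1) for arbitrary $T$, its sitewise version, and (2) are new even for determinantal laws.

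## 2 Stable counts and signed extensions

A real polynomial is *stable* if it does not vanish when all variables lie in the open upper half-plane $\mathbb H$. A *stable count law* is a law whose generating polynomial is stable and homogeneous, of degree $k$. A binary vector with stable generating polynomial is *strongly Rayleigh*. Logarithms are natural. We use four established facts.

**(S1)** Real specialization, real translation, positive rescaling, differentiation and identification of variables take a stable polynomial to a stable polynomial or to zero. Polarization preserves stability, and so does homogenization when the coefficients are nonnegative [13, Sections 3–4].

**(S2)** Strongly Rayleigh vectors are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance [13, Theorem 4.9].

**(S3)** A bivariate stable polynomial of total degree $n$ equals $\pm\det(xB_1+yB_2+C)$ for real symmetric $n\times n$ matrices with $B_1,B_2\succeq0$. This is a form of the Helton–Vinnikov theorem [14]; see [15, Theorem 1.13].

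**(S4)** If $a(z)+yb(z)$ is stable and $a\ne0$, then $\operatorname{Im}(b/a)\le0$ on $\mathbb H$, since otherwise $y=-a/b$ gives a zero. A real rational function with nonpositive imaginary part on $\mathbb H$, and bounded at infinity, is a constant plus $\sum_j r_j/(z-x_j)$ with $x_j\in\mathbb R$ and $r_j\ge0$.

By homogenization, every finitely supported law with stable generating polynomial becomes a stable count law after adding one category. Our results therefore cover all strongly Rayleigh vectors.

By polarization, we can write $A_i=\sum_{a=1}^kX_{ia}$ for a strongly Rayleigh vector $X$ with total $k$. This replacement preserves all set totals, and it cannot decrease mutual information between groups. **In the proofs of the information inequalities we may therefore assume that $A$ is binary.**

Put $\eta(x)=-x\log x$ and $h(x)=\eta(x)+\eta(1-x)$. In terms of the Bernoulli parameters, define

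$$U(S)=\sum_j\eta(p_j(S)),\qquad W(S)=\sum_j\eta(1-p_j(S)),\qquad \mathcal B(S)=U(S)+W(S).$$

Parameters equal to zero or one contribute nothing. The number of the others is $d(S)=\max A_S-\min A_S\le k$. Since $A_{S^c}=k-A_S$, we have $U(S^c)=W(S)$.

Let $\pi_p(t)=pt/(1-p+pt)$. Direct integration gives

$$\int_0^1\frac{p-\pi_p(t)}{1-t}\,dt=\eta(1-p),\qquad \int_0^1\frac{\pi_p(1/t)-\pi_p(t)}{1-t}\,dt=h(p). \tag{3}$$

The second integrand depends only on $v=p(1-p)$. Hence $h(p)=\phi(p(1-p))$, where

$$\phi(v)=\int_0^1\frac{(1+t)v}{t+(1-t)^2v}\,dt\qquad(v\ge0).$$

This function is increasing and concave, with $\phi(0)=0$. For $0<v\le1/4$ the integrand lies between $v/(t+v)$ and $\min\{1/(1-t),(1+t)v/t\}$. Splitting the upper estimate at $t=v$ gives

$$v\log(1/v)\le\phi(v)\le v\log(e^2/v). \tag{4}$$

A *signed stable law* is a real function on a finite binary cube with total mass one and stable generating polynomial. For a set $S$ of $n$ coordinates, set the variables in $S$ to $z$ and the others to one. The result factors as

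$$f(z)=\prod_{j=1}^n(1-p_j(S)+p_j(S)z),\qquad x^nf(1-1/x)=\prod_{j=1}^n(x-p_j(S)). \tag{5}$$

The parameters are real, but may now lie outside $[0,1]$.

For a real-rooted polynomial put $\mathcal N\big(c\prod_j(z-r_j)\big)=|c|\prod_j(1+|r_j|)$.

**Lemma 2.1 (Absolute coefficient sum).** *If $g$ is multiaffine and stable, with coefficients of either sign, then the sum $\|g\|_1$ of their absolute values is at most $\mathcal N(\bar g)$, where $\bar g(z)=g(z,\dots,z)$.*

*Proof.* We induct on the number $n$ of variables, the case $n=0$ being trivial. Write $g=g_0+z_ng_1$, $a=\bar g_0$ and $b=\bar g_1$. If $g_0$ or $g_1$ is zero, the induction hypothesis applies directly.

Otherwise, note that both sides of the claim vary continuously when all variables are translated by the same real number. After a small translation and a scaling, we may assume $a(0)=1$ and $\beta=b(0)\ne0$. By induction it suffices to prove

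$$\mathcal N(a)+\mathcal N(b)\le\mathcal N(a+zb). \tag{6}$$

Write $a(z)=\prod_{j<n}(1+\alpha_jz)$. Applying (S4) to $x\mapsto-b(1/x)/a(1/x)$ gives a real vector $w$ with

$$\frac{b(z)}{a(z)}=\beta-\sum_{j<n}\frac{zw_j^2}{1+\alpha_jz}.$$

Set

$$L_0=\operatorname{diag}(\alpha),\qquad L_1=L_0-\frac{ww^T}{\beta},\qquad L=\begin{pmatrix}L_0&w\\w^T&\beta\end{pmatrix}.$$

Then $a=\det(I+zL_0)$, $b=\beta\det(I+zL_1)$ and $a+zb=\det(I+zL)$.

For a symmetric matrix $M$, let $\Lambda M$ be the direct sum of all its exterior powers. Its entries are minors of $M$, and its eigenvalues are the products of subsets of the eigenvalues of $M$. Its trace norm is therefore $\mathcal N(\det(I+zM))$.

The principal block of $\Lambda L$ indexed by subsets avoiding $n$ is $\Lambda L_0$. By the Schur complement formula, the block indexed by subsets containing $n$ is $\beta\Lambda L_1$. The trace norms of complementary principal blocks sum to at most the trace norm of the whole matrix. This is (6). □

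**Lemma 2.2 (Two blocks).** *Let $S,R$ be disjoint coordinate sets of a signed stable law. An interval containing the parameters of $S\cup R$ also contains those of $S$ and $R$. For every convex $\psi$ on that interval,*

$$\sum_j\psi(p_j(S))+\sum_j\psi(p_j(R))\le\sum_j\psi(p_j(S\cup R)).$$

*Proof.* Let $F$ be the bivariate generating polynomial of the two totals, and put $a=|S|$, $b=|R|$. The polynomial

$$\chi(x,y)=x^ay^bF(1-1/x,1-1/y)$$

is stable, with top homogeneous part $x^ay^b$. In the representation (S3), it follows that the sign is positive and $\det(B_1+B_2)=1$. After a congruence we may assume $B_1+B_2=I$. The identity $\det(xB_1+yB_2)=x^ay^b$ then makes $B_1$ a projection of rank $a$. Thus

$$\chi(x,y)=\det\big(\operatorname{diag}(xI_a,yI_b)-M\big)$$

for a symmetric $M$. Setting $x=y$ shows that its eigenvalues are the parameters of $S\cup R$. The coefficients of $y^b$ and $x^a$ show that its diagonal blocks have the parameters of $S$ and $R$ as eigenvalues. Choose orthonormal eigenbases of the two blocks, and sum Jensen's inequality $\psi(e^TMe)\le e^T\psi(M)e$ over their vectors. □

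Write $\nu(M)$ for the sum of the absolute values of the negative eigenvalues of $M$. The next identity is a differentiated rank-one case of Frenkel's formula [12]. We include its short proof.

**Lemma 2.3 (Entropy curvature).** *Let $K_u=K_0\pm uww^T$ for $u\in\mathbb R$, with $K_0,K_1\succeq0$. For $0<s<1$,*

$$-\frac{d^2}{ds^2}\operatorname{tr}\eta(K_s)=2\int_{\mathbb R\setminus[0,1]}\frac{\nu(K_u)}{|u-s|^3}\,du.$$

*Proof.* After removing the common kernel of $K_0$ and $K_1$, we have $K_s\succ0$. The resolvent formula for the derivative of the logarithm shows that the left side is $\int_0^\infty r(y)^2dy$, where $r(y)=w^T(K_s+y)^{-1}w$.

Write $K_u=K_s-\tau ww^T$, so $|\tau|=|u-s|$. This matrix has at most one negative eigenvalue. It has one below $-y$ exactly when $\tau r(y)>1$. Hence

$$\nu(K_u)=\int_0^\infty\mathbf 1\{\tau r(y)>1\}\,dy.$$

Exchange the integrals and use $2\int_{1/r}^\infty\tau^{-3}d\tau=r^2$. □

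## 3 From covariance to mutual information

**Theorem 3.1 (Sharp covariance bound).** *Let $A$ have a stable count law. Let $S,T_1,\dots,T_n$ be disjoint sets of categories, and put $T=\bigcup_bT_b$ and $c_b=-\operatorname{Cov}(A_S,A_{T_b})$. Choose positive integers $d_b\ge\min\{d(S),d(T_b)\}$. Then $0\le c_b\le d_b/4$ and*

$$I(A[S];A[T])\le\sum_{b=1}^nd_b\,\phi(c_b/d_b). \tag{7}$$

*Moreover,*

$$\sum_{b=1}^nI(A[S];A[T_b])\le\mathcal B(S). \tag{8}$$

*For all positive integers $d_b$ and all $c_b\in[0,d_b/4]$, some stable count law with total $\sum_bd_b$ gives equality in both.*

The choice $n=1$, $d_1=k$ is (1). For a binary vector, singletons $T_b$ with $d_b=1$ give a sitewise bound. Inequality (8) says that the information held about $A[S]$ by any number of disjoint groups has a single budget, determined by the law of $A_S$.

Throughout the proof $A$ is binary with constant total. A vertical bar in $\mathcal B(S\mid Y)$ means that the parameters are computed from the conditional law given $Y$.

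### 3.1 Revealing one coordinate

Fix a coordinate $e$ with $0<\mu=\mathbb EA_e<1$. Let $P_0,P_1$ be the laws of the other coordinates given $A_e=0,1$, and set

$$P_u=(1-u)P_0+uP_1\qquad(u\in\mathbb R).$$

Every $P_u$ is a signed stable law. Indeed, up to a constant factor, its generating polynomial is obtained by setting $z_e=u(1-\mu)/[(1-u)\mu]$ when $u\neq1$, and by differentiating in $z_e$ when $u=1$. The unconditional law is $P_\mu$.

**Lemma 3.2.** *Let $S,R$ be disjoint and avoid $e$. Under $P_s$, both*

$$\mathcal B(S)-H(A[S])\qquad\text{and}\qquad U(S\cup R)-U(S)-U(R)$$

*are concave functions of $s\in[0,1]$.*

*Proof.* Let $\chi_u$ be the monic polynomial (5) for $S$ under $P_u$. Then $\chi_u=(1-u)\chi_0+u\chi_1$. The map $x\mapsto1-1/x$ preserves $\mathbb H$, so (S4) gives

$$\frac{\chi_1(x)}{\chi_0(x)}=1+w^T(x-K_0)^{-1}w,$$

where $K_0$ is diagonal with characteristic polynomial $\chi_0$ and $w$ is real. Consequently the parameters of $S$ under $P_u$ are the eigenvalues of

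$$K_u=K_u^S=K_0-uww^T,\qquad 0\preceq K_1\preceq K_0\preceq I.$$

For $u>1$, we have $K_u\preceq I$ and at most one eigenvalue is negative. For $u<0$, we have $K_u\succeq0$ and at most one eigenvalue exceeds one. So at most one parameter ever lies outside $[0,1]$.

Let $P_u^S$ be the marginal on $S$, and write $x_-=\max\{-x,0\}$. Lemma 2.1 gives

$$1+2\sum_xP_u^S(x)_-\le\prod_j\big(|p_j|+|1-p_j|\big)=\prod_j\big(1+2\operatorname{dist}(p_j,[0,1])\big).$$

At most one factor differs from one, and therefore

$$\sum_xP_u^S(x)_-\le\nu(K_u)+\nu(I-K_u). \tag{9}$$

Apply Lemma 2.3 to $K_u$, to $I-K_u$, and to each $1\times1$ matrix $P_u^S(x)$. By (9),

$$-\frac{d^2}{ds^2}H(P_s^S)\le-\frac{d^2}{ds^2}\big[\operatorname{tr}\eta(K_s)+\operatorname{tr}\eta(I-K_s)\big].$$

The bracket is $\mathcal B(S)$, which proves the first claim on $(0,1)$.

The same matrix construction applies to $R$ and to $S\cup R$. Lemma 2.2 with $\psi(x)=x_-$ gives

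$$\nu(K_u^S)+\nu(K_u^R)\le\nu(K_u^{S\cup R})\qquad(u\in\mathbb R).$$

Lemma 2.3 now proves the second claim on $(0,1)$. Both claims extend to the endpoints by continuity. □

**Proposition 3.3 (A Holevo bound for stable laws).** *Let $S,T$ be disjoint and $Y=A[T]$. Then*

$$I(A[S];Y)\le\mathcal B(S)-\mathbb E\,\mathcal B(S\mid Y), \tag{10}$$

$$\mathcal B(S)-\mathbb E\,\mathcal B(S\mid Y)\le W(S)+W(T)-W(S\cup T). \tag{11}$$

*Proof.* Put $R=(S\cup T)^c$ and reveal the coordinates of $T$ one at a time. Every conditional law is stable. By Lemma 3.2, neither of its two functionals increases in expectation at any step. A coordinate that is already determined changes nothing.

For the first functional this gives

$$\mathcal B(S)-H(A[S])\ge\mathbb E\,\mathcal B(S\mid Y)-H(A[S]\mid Y),$$

which is (10).

Given $Y$, the total $A_S+A_R$ is constant. Thus $U(S\cup R\mid Y)=0$ and $U(R\mid Y)=W(S\mid Y)$. The second functional therefore gives

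$$\mathbb E\,\mathcal B(S\mid Y)\ge U(S)+U(R)-U(S\cup R)=U(S)+W(S\cup T)-W(T),$$

which is (11). □

The matrices used at different steps need not be compatible with one another. Only their spectra enter the functionals, which is why no global determinantal representation is required.

### 3.2 Allocating the Bernoulli factors

Let $p_1,\dots,p_{d(S)}$ be the parameters of $S$ lying in $(0,1)$. For $t>0$, write $\mathbb E_t$ for expectation under the law reweighted by $t^{A_S}$.

**Lemma 3.4.** *There are nonnegative weights $\theta_j(Z)$, additive in $Z\subseteq S^c$, such that $\theta_j(S^c)=1$ and*

$$\mathbb E_tA_Z=\mathrm{const}-\sum_j\theta_j(Z)\pi_{p_j}(t). \tag{12}$$

*They satisfy*

$$\sum_j\theta_j(Z)p_j(1-p_j)=-\operatorname{Cov}(A_S,A_Z),\qquad\sum_j\theta_j(Z)\le\min\{d(S),d(Z)\}. \tag{13}$$

*Proof.* Let $e\notin S$ be a nonconstant coordinate with mean $\mu$, and let $f_0,f_1$ generate $A_S$ given $A_e=0,1$. Then

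$$\mathbb E_tA_e=\frac{\mu f_1(t)}{(1-\mu)f_0(t)+\mu f_1(t)}.$$

By (S4), this rational function has nonpositive imaginary part on $\mathbb H$. It is bounded for $t>0$, so it has no pole at zero or infinity. Its poles are therefore simple, have positive residues, and lie among the points $-(1-p_j)/p_j$.

The function $-\pi_{p_j}$ has its only pole at that point, with positive residue. This gives (12) for $Z=\{e\}$. The weights are unique if we require equal weights for equal parameters. Give constant coordinates weight zero, and sum over $e\in Z$. Since $\mathbb E_tA_{S^c}=k-\mathbb E_tA_S$, uniqueness gives $\theta_j(S^c)=1$.

Differentiating (12) at $t=1$ gives the covariance identity. Finally, $\sum_j\theta_j(Z)$ is at most $d(S)$ because each weight is at most one. It also equals the difference of the limits of $\mathbb E_tA_Z$ at zero and infinity, which is at most $d(Z)$. □

For independent balls with distinct parameters, $\theta_j(Z)$ is the probability that ball $j$ lands in $Z$ given that it misses $S$. The lemma supplies these weights when no such balls exist.

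### 3.3 The comparison with independent balls

*Proof of Theorem 3.1.* We first prove

$$I(A[S];A[T])\le\sum_j\theta_j(T)\,h(p_j). \tag{14}$$

Put $Y=A[T]$, $R=(S\cup T)^c$, and

$$m_t(y)=\mathbb E_t[A_S\mid Y=y],\qquad\Delta(t)=\mathbb E_tm_t(Y)-\mathbb E\,m_t(Y).$$

Apply (3) to the law of $A_S$ and to each of its conditional laws. Since $\mathbb E_tA_S=\mathbb E_tm_t(Y)$,

$$\mathcal B(S)-\mathbb E\,\mathcal B(S\mid Y)=\int_0^1\frac{\Delta(1/t)-\Delta(t)}{1-t}\,dt. \tag{15}$$

The function $r_t(y)=\mathbb E_t[A_R\mid Y=y]$ is decreasing on the support of $Y$. To see this, take distinct $y\le y'$ in the support, and condition the reweighted law on the coordinates where they agree. The resulting law is strongly Rayleigh. Under it, $\{Y=y'\}$ is an increasing event and $\{Y=y\}$ is a decreasing event. By (S2), its mean of $A_R$ is at least $r_t(y')$ and at most $r_t(y)$.

Extend $r_t$ to a decreasing function on the whole cube by taking the maximum over support points above the argument, with value zero if there are none. Since $m_t(Y)=k-A_T-r_t(Y)$,

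$$\Delta(t)=\mathbb EA_T-\mathbb E_tA_T-\frac{\operatorname{Cov}(r_t(Y),t^{A_S})}{\mathbb Et^{A_S}}.$$

By (S2), this covariance is nonpositive for $t<1$ and nonnegative for $t>1$. Hence, for $0<t<1$,

$$\Delta(1/t)-\Delta(t)\le\mathbb E_tA_T-\mathbb E_{1/t}A_T=\sum_j\theta_j(T)\big[\pi_{p_j}(1/t)-\pi_{p_j}(t)\big].$$

Together with (10), (15) and (3), this proves (14).

Put $v_j=p_j(1-p_j)\le1/4$. By (13), the numbers $\theta_j(T_b)/d_b$ sum to at most one, and $\sum_j\theta_j(T_b)v_j=c_b$. Thus $0\le c_b\le d_b/4$. Jensen's inequality, with the remaining weight placed at zero, gives

$$\sum_j\theta_j(T_b)\phi(v_j)\le d_b\,\phi(c_b/d_b).$$

Summing over $b$ and using (14) proves (7). Applying (14) to each $T_b$ and using $\sum_b\theta_j(T_b)\le1$ proves (8).

For equality, choose $q_b$ with $q_b(1-q_b)=c_b/d_b$. Take independent balls, $d_b$ of them for each $b$. Give each ball two private categories: one in $S$, chosen with probability $q_b$, and one in $T_b$. The generating polynomial is a product of nonnegative linear forms, so it is stable. Both $A[S]$ and $A[T]$ reveal every choice, and all sides of (7) and (8) equal $\sum_bd_bh(q_b)$. □

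**Corollary 3.5 (Area law).** *Let $X$ be a binary process on a countable set, all of whose finite marginals are strongly Rayleigh. For disjoint, possibly infinite, sets $S,T$,*

$$I(X[S];X[T])\le\sum_{y\in T}\phi\Big(\sum_{x\in S}|\operatorname{Cov}(X_x,X_y)|\Big).$$

*Suppose the index set is $\mathbb Z^n$ and $|\operatorname{Cov}(X_x,X_y)|\le C|x-y|^{-n-\gamma}$ for $x\ne y$, where $\gamma>1$. Then a cube of side $L$ has mutual information $O(L^{n-1})$ with its complement. For $n=1$, two half-lines at distance $g\ge2$ have mutual information $O(g^{1-\gamma}\log g)$, so the process is absolutely regular.*

*Proof.* For finite sets use (7) with singletons. Mutual information is the supremum over finite subsets, which gives the general inequality. By (4), a site at distance $r$ from $S$ contributes $O(r^{-\gamma}\log2r)$. A cube has $O(L^{n-1})$ sites at each distance from its complement, and the half-line bound is the sum over $r\ge g$. Absolute regularity follows from Pinsker's inequality. □

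## 4 From set totals to total correlation

**Theorem 4.1 (Sharp total-correlation bound).** *Let $A$ have a stable count law, and let $S_1,\dots,S_n$ be disjoint with union $S$. Then*

$$\sum_bH(A[S_b])-H(A[S])\le\sum_bW(S_b)-W(S)=\int_0^1\log\frac{\prod_b\mathbb Et^{A_{S_b}}}{\mathbb Et^{A_S}}\,\frac{dt}{(1-t)^2}.$$

*Equality holds whenever the balls are independent and each category can receive only one specified ball.*

*Proof.* For two sets, the inequality follows from (10) and (11) after polarization. For more sets, apply that case to $S_1\cup\dots\cup S_{b-1}$ and $S_b$, and sum over $b$. The integral expression follows from

$$\eta(1-p)=p+\int_0^1\frac{\log(1-sp)+sp}{s^2}\,ds,$$

which can be checked by power series. Put $s=1-t$ and sum over the parameters. The terms linear in the parameters cancel, because means are additive.

In the equality case both sides add over balls. If one ball enters $S_b$ with probability $a_b$, the entropies of its label within the groups cancel. Its contribution to the left side is

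$$\sum_bh(a_b)-\sum_b\eta(a_b)-\eta\Big(1-\sum_ba_b\Big)=\sum_b\eta(1-a_b)-\eta\Big(1-\sum_ba_b\Big).$$

This is also its contribution to the right side. □

**Corollary 4.2 (Entropy).** *If a strongly Rayleigh vector $X$ has marginals $\mu_i$ and its total has Bernoulli parameters $p_j$, then*

$$H(X)\ge\sum_i\mu_i\log\frac1{\mu_i}+\sum_j(1-p_j)\log\frac1{1-p_j}.$$

*Proof.* Take singletons in Theorem 4.1. □

Dropping the second sum gives the bound of [6] for these laws. Repeated use of Lemma 2.2 gives $\sum_i\eta(\mu_i)\ge\sum_j\eta(p_j)$, so the corollary also implies the bound $H(X)\ge\sum_jh(p_j)$ of [7].

The logarithm in (4) disappears when the parameters stay away from one.

**Corollary 4.3 (A bound with no size parameter).** *Let $S,T$ be disjoint in a stable count law, and suppose every parameter of $A_{S\cup T}$ is at most $a<1$. Then*

$$I(A[S];A[T])\le\frac{|\operatorname{Cov}(A_S,A_T)|}{1-a}.$$

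*Likewise, let $\Xi$ be a determinantal process on a locally compact Polish space, and let $S,T$ be disjoint Borel sets. If its kernel $K$ on $S\cup T$ is trace class with $0\preceq K\preceq aI$, then*

$$I(\Xi\cap S;\Xi\cap T)\le\frac1{1-a}\int_S\int_T|K(x,y)|^2\,dx\,dy,$$

*where integration is against the reference measure.*

*Proof.* The function $\eta(1-x)+x^2/[2(1-a)]$ is convex on $[0,a]$ and vanishes at zero. Lemma 2.2 therefore bounds $W(S)+W(T)-W(S\cup T)$ by

$$\frac{\sum_jp_j(S\cup T)^2-\sum_jp_j(S)^2-\sum_jp_j(T)^2}{2(1-a)}.$$

Since $\sum_jp_j(Z)^2=\mathbb EA_Z-\operatorname{Var}A_Z$, the numerator is $-2\operatorname{Cov}(A_S,A_T)$. Theorem 4.1 gives the first claim.

For the second, partition $S$ and $T$ into finitely many cells $C_i$, and let $K'$ be a finite-rank spectral truncation of $K$. Its cell counts have the stable generating polynomial

$$\det\Big(I+\sum_i(z_i-1)K'^{1/2}\mathbf 1_{C_i}K'^{1/2}\Big).$$

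The parameters of their total are the eigenvalues of $K'$, and the two group totals have covariance $-\int_S\int_T|K'|^2$. So the first claim applies. As $K'\to K$ in trace norm, the cell counts converge in law, and mutual information is lower semicontinuous. Taking the supremum over partitions finishes the proof. □

The first hypothesis holds for any stable law after each ball in $S\cup T$ is independently retained with probability $a$.

## 5 Limitations of spectral and log-concave information

For Gaussian vectors, mutual information is a function of the canonical correlations. For stable counts of unrestricted total, these cannot replace the covariance in (1).

**Proposition 5.1 (Small canonical correlation).** *For each $M$ there is a stable count law with disjoint sets $S$ and $T=\{e\}$ whose only canonical correlation is at most $M^{-1/2}$, while $I(A[S];A_e)\ge\frac34\log\frac43$.*

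*Proof.* Let $|S|=M$. One ball goes to $e$ with probability $1/2$, and otherwise to a uniform category of $S$. Each category of $S$ also has its own independent ball, which enters it with probability $1/2$ and otherwise goes to a spare category.

Then $\operatorname{Cov}(A[S])\succeq I/4$, $\operatorname{Var}A_e=1/4$, and $\operatorname{Cov}(A_i,A_e)=-1/(4M)$ for $i\in S$. The squared canonical correlation is thus at most $1/M$. The event that some category of $S$ holds two balls has probability $1/4$ and forces $A_e=0$. Its indicator has mutual information $\log2-\frac34h(1/3)=\frac34\log\frac43$ with $A_e$. □

The positive semidefinite covariance deficit used in [1] is shared by the larger Lorentzian class [16]. Theorem 3.1 does not extend to that class.

**Proposition 5.2 (Log-concavity is insufficient).** *Some count law with Lorentzian generating polynomial has disjoint $S,T$ with $\operatorname{Cov}(A_S,A_T)=0$ and $I(A[S];A[T])>0$.*

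*Proof.* The cubic $3z^3+3z^2(x+y)+4xyz$ has the same M-convex support as $z(z+x)(z+y)$. Its partial derivatives are $z(3z+4y)$, $z(3z+4x)$ and $(3z+2x)(3z+2y)$, so it is Lorentzian. Under the normalized law, the counts of $x$ and $y$ have covariance $3/169$.

Multiply by $qx'+(1-q)y'$, where $q(1-q)=3/169$. Products of Lorentzian polynomials are Lorentzian [16]. For $S=\{x,x'\}$ and $T=\{y,y'\}$ the covariances cancel, while the mutual information is at least $h(q)$. □

## 6 A confidence bound and a matching sampling lower bound

The data are independent observations of a stable count law with known total $k$. The disjoint sets $S,T$ are fixed in advance.

**Theorem 6.1 (An alphabet-free certificate).** *Fix $0<\varepsilon\le k/2$ and $0<\delta\le1/8$, and define $v$ by $k\phi(v)=\varepsilon$. From*

$$N=2\lceil3/v^2\rceil\lceil8\log(1/\delta)\rceil=O\!\left(\frac{k^2}{\varepsilon^2}\log^2\frac k\varepsilon\,\log\frac1\delta\right)$$

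*observations of $(A_S,A_T)$, one can compute $\widehat I$ such that, with probability at least $1-\delta$,*

$$I(A[S];A[T])\le\widehat I\le k\phi(c/k)+\varepsilon,\qquad c=-\operatorname{Cov}(A_S,A_T).$$

*In particular, checking whether $\widehat I\le\varepsilon$ distinguishes independence from mutual information above $\varepsilon$.*

*Proof.* Pair the observations, and let $\Delta_S,\Delta_T$ be the differences of the totals within a pair. Each is distributed as a sum of $k$ independent symmetric $\{-1,0,1\}$ variables of variance at most $1/2$. Its fourth moment is at most $k/2+3k(k-1)/4\le3k^2/4$. Thus $-\Delta_S\Delta_T/2$ has mean $c$ and, by Cauchy–Schwarz, variance at most $3k^2/16$.

By Chebyshev's inequality, an average of $\lceil3/v^2\rceil$ copies is within $kv/2$ of $c$ with probability at least $3/4$. By Hoeffding's inequality, a median $\widehat c$ of $\lceil8\log(1/\delta)\rceil$ such averages has the same accuracy with probability at least $1-\delta$. Set

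$$\widehat I=k\,\phi\big(\max\{0,\widehat c/k+v/2\}\big).$$

On the good event, the argument lies in $[c/k,c/k+v]$. The first inequality follows from (1), and the second from subadditivity of $\phi$. Finally, (4) gives $1/v\asymp(k/\varepsilon)\log(k/\varepsilon)$. □

**Theorem 6.2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $1/k\le\varepsilon\le c_0k$ and $0<\delta\le1/8$. Suppose that, for every alphabet and every disjoint $S,T$, some test based on $N$ full count vectors distinguishes independence from $I(A[S];A[T])>\varepsilon$ among stable count laws of total $k$, with both errors at most $\delta$. Then*

$$N\ge c_1\frac{k^2}{\varepsilon^2}\log^2\frac k\varepsilon\,\log\frac1\delta.$$

The proof uses one binomial estimate. Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\alpha=10^{-4}$. All implied constants below are absolute.

**Lemma 6.3.** *Let $B\sim\operatorname{Bin}(n,p)$ and $B_1,B_2\sim\operatorname{Bin}(n,1/2)$ be independent, with $(3n)^{-4}\le p\le\alpha$. The law of $(B+B_1,B+B_2)$ and the product of its marginals satisfy $\mathsf H^2=O(p^2)$.*

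*Proof.* Let $b_0$ be an integer nearest to $np$, so that $|B-b_0|\le2|B-np|$. Let $Y$ equal $B-b_0$ when $|B-b_0|\le\alpha n$, and zero otherwise. Put $\zeta=|Y|/\sqrt n$. Bernstein's inequality gives

$$\mathbb P(|B-b_0|\ge t)\le2\exp\{-t^2/(8np+2t)\}.$$

Consequently $\mathbb P(\zeta\ge s)\le2e^{-1000s^2}$ for $s\ge0$, and

$$\mathbb E\zeta^2\le4p,\qquad\mathbb P(\zeta>1)\le2e^{-1/(8p+2n^{-1/2})}=O(p^2). \tag{16}$$

The last step uses $p\ge(3n)^{-4}$. For the same reason, every error exponentially small in $n$ is $O(p^2)$. We may therefore replace $B-b_0$ by $Y$ in both laws.

Let $f$ be the mass function of $B_1$, and put $Q(x)=\mathbb Ef(x-Y)$ and $G=\{x:|x-n/2|\le n/8\}$. Outside $G\times G$, both laws have exponentially small mass. Their difference at $(x,x')$ is $\operatorname{Cov}(f(x-Y),f(x'-Y))$. By Cauchy–Schwarz, the contribution of $G\times G$ to $\mathsf H^2$ is at most $\Gamma^2$, where

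$$\Gamma=\sum_{x\in G}\frac{\operatorname{Var}f(x-Y)}{Q(x)}.$$

It remains to show $\Gamma=O(p)$.

For $j,j+1\in[n/4,3n/4]$, the ratio $f(j+1)/f(j)=(n-j)/(j+1)$ has logarithm at most $8|j+\frac12-\frac n2|/n$ in absolute value. With $\xi=|B_1-n/2|/\sqrt n$, it follows on $\{B_1\in G\}$ that

$$\left|\log\frac{f(B_1-Y)}{f(B_1)}\right|\le\ell:=8\zeta(\xi+\zeta)\le\frac{\xi^2}3+56\zeta^2.$$

Define $\zeta',\ell'$ in the same way from an independent copy $Y'$. Bound the variance by the mean squared distance from $f(x)$, and use $1/Q(x)\le\mathbb E[1/f(x-Y')]$. This gives

$$\Gamma\le\mathbb E\,\ell^2e^{2\ell+\ell'}\le C\,\mathbb Ee^{3\xi^2/2}\;\mathbb E\big[\zeta^2e^{113\zeta^2}\big]\;\mathbb Ee^{56\zeta'^2}.$$

The first expectation on the right is bounded by Hoeffding's inequality, and the last by the tail bound for $\zeta$. Split the middle one at $\zeta=1$. By (16) and Cauchy–Schwarz, both parts are $O(p)$. □

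*Proof of Theorem 6.2.* For small $c_0$, the hypotheses force $k\ge4$. Put $n=\lfloor k/4\rfloor$, and choose $p\le\alpha$ with $nh(p)=2\varepsilon$. Since $k\le7n$ and $h(p)\le2\sqrt p$, we have $p\ge(3n)^{-4}$. By (4), $1/p\asymp(k/\varepsilon)\log(k/\varepsilon)$.

Let $|S|=|T|=(n+1)M$. All balls are independent, and a spare category receives every ball not otherwise placed. Under both hypotheses, $n$ background balls enter $S$ with probability $1/2$ each, and another $n$ enter $T$ with probability $1/2$ each.

Under the null, $n$ further balls enter $S$ with probability $p$, and another $n$ enter $T$ with probability $1-p$. Categories within each group are chosen uniformly. Then $A[S]$ and $A[T]$ are independent.

For an alternative, partition each of $S,T$ into parts numbered $0,\dots,n$, all of size $M$. Background balls use part $0$. For $1\le j\le n$, one ball enters part $j$ of $S$ with probability $p$, and otherwise part $j$ of $T$. Categories within parts are chosen uniformly. Each subvector reveals these $n$ choices, and given the choices the subvectors are independent. The mutual information is thus $nh(p)=2\varepsilon$.

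Mix the $N$-sample alternatives uniformly over the partitions. The mixture and the null are both invariant under permutations of $S$ and of $T$. As $M\to\infty$, with probability tending to one, no category of $S\cup T$ is hit twice in the whole sample. Such samples with given group totals form a single orbit. The total variation distance between the two experiments therefore exceeds that between their totals by $o(1)$.

Under every alternative, $(A_S,2n-A_T)$ has the joint law in Lemma 6.3. Under the null it has the product of the same marginals. Their Hellinger affinity is $\rho\ge1-Cp^2\ge1/2$ if $c_0$ is small. The two errors of any test based on the totals sum to at least $\rho^{2N}/2$. Letting $M\to\infty$ gives $\rho^{2N}\le4\delta$, and so $N=\Omega(p^{-2}\log(1/\delta))$. □

## 7 Scope

Stability is assumed throughout, and the procedure of Section 6 does not test it. The certificate is one-sided: a law with large covariance between group totals may have much less mutual information than the bound allows. Sharpness means that no smaller function of the same inputs is valid for all stable laws.

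Two questions remain open here. We do not determine the sample complexity for $\varepsilon<1/k$. Also, Pinsker's inequality and (1) bound the total variation distance from independence by $\sqrt{k\phi(c/k)/2}$. The logarithmic dependence on $k$ is necessary for mutual information, but we do not know whether it is necessary for total variation.

## Disclosure of AI assistance

This manuscript was produced by an AI system. Its results are analytic and do not rely on numerical computation.

## References

[1] S. Schubr, *Covariance confidence bounds and parity certificates for stable count laws*, Luminary Research Archive (2026). Archive edition 2.

[2] C. M. Newman, Asymptotic independence and limit theorems for positively and negatively dependent random variables, in *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. **5** (1984), 127–140.

[3] A. Poinas, B. Delyon and F. Lavancier, Mixing properties and central limit theorem for associated point processes, *Bernoulli* **25** (2019). arXiv:1705.02276.

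[4] A. Poinas, A bound of the β-mixing coefficient for point processes in terms of their intensity functions, *Statist. Probab. Lett.* **148** (2019). arXiv:1806.05910.

[5] T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants II: fermion shifts and their ergodic and Gibbs properties, *Ann. Probab.* **31** (2003), 1533–1564.

[6] N. Anari, S. Oveis Gharan and C. Vinzant, Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids, *Duke Math. J.* **170** (2021). arXiv:1807.00929.

[7] K. Alishahi and M. Barzegar, Paving property for real stable polynomials and strongly Rayleigh processes, arXiv:2006.13923 (2020).

[8] I. Klich and L. Levitov, Quantum noise as an entanglement meter, *Phys. Rev. Lett.* **102** (2009), 100502.

[9] D. Gioev and I. Klich, Entanglement entropy of fermions in any dimension and the Widom conjecture, *Phys. Rev. Lett.* **96** (2006), 100503.

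[10] A. S. Holevo, Bounds for the quantity of information transmitted by a quantum communication channel, *Problems Inform. Transmission* **9** (1973), 177–183.

[11] P. Brändén, Obstructions to determinantal representability, *Adv. Math.* **226** (2011), 1202–1212.

[12] P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, *Quantum* **7** (2023), 1102.

[13] J. Borcea, P. Brändén and T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* **22** (2009), 521–567. arXiv:0707.2340.

[14] J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* **60** (2007), 654–674.

[15] J. Borcea and P. Brändén, Multivariate Pólya–Schur classification problems in the Weyl algebra, *Proc. London Math. Soc.* **101** (2010), 73–104.

[16] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* **192** (2020), 821–891.
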